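\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\def\E{{\rm E}}
\def\Id{{\bf I}}
\def\JK{{\rm JK}}
\def\Pto{\overset{P}\longrightarrow}
\def\dto{\overset{d}\longrightarrow}

\begin{document}

\title{Jackknife Inference with Two-Way Clustering,\\ Fixed Effects, and Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regressions that are clustered in two dimensions often have fixed effects in both. MacKinnon, Nielsen, and Webb recommend a three-term cluster jackknife for such models, but their consistency theorem excludes cluster fixed effects and holds the number of regressors fixed. We prove that the same estimator is consistent with two-way fixed effects and a growing number of other controls. The main requirement on the design is that short random walks on the graph of clusters seldom close a cycle. This holds in dense panels. It also holds in many sparse matched samples, where the number of fixed effects is proportional to the sample size and the conventional estimator can be inconsistent. Our theorem contains the earlier one and needs only uniformly integrable second moments of the scores. Counterexamples show that the cycle condition cannot be dropped and that the rate for the number of controls cannot be improved.
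\end{abstract}

\section{Introduction}

Two-way cluster-robust variance estimators (CRVEs) became standard following Cameron, Gelbach, and Miller (2011) and Thompson (2011). Yap (2025) justifies them for heterogeneous clusters. MacKinnon, Nielsen, and Webb (2024), hereafter MNW, replace each of the three terms of the usual CRVE by a cluster jackknife, and their Theorem~1 shows that the result is consistent under Yap's assumptions. Davezies, D'Haultf{\oe}uille, and Guyonvarch (2025) study the use of the largest of several standard errors. All of this theory takes the number of regressors as fixed. It therefore does not cover two-way fixed effects, which appear in nearly all of MNW's simulations.

The available theory for fixed effects and many controls concerns other settings or other estimators. Cattaneo, Jansson, and Newey (2018) treat many controls with independent errors, where the jackknife is in general only conservative. Chiang, Hansen, and Sasaki (2024) allow two-way fixed effects in balanced panels, and Verdier (2020) treats sparse matched data. The closest work is Jing and Mikusheva (2026), who prove consistency of a minimum norm quadratic unbiased estimator with two-way fixed effects and two-way clustering; see also Chen (2026). Their primitive conditions ask for some balance in the subpanel around each observation, and they report that no other estimator is known to be consistent in unbalanced panels. We show that the unmodified jackknife is consistent in a broad class of such panels, including ones that contain no balanced $2\times2$ subpanel. Neither result contains the other.

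In Section~\ref{sec:model}, we define the estimators. In Section~\ref{sec:cons}, we state the consistency theorem and compare it with that of MNW. In Section~\ref{sec:designs}, we verify its conditions for dense and sparse designs. In Section~\ref{sec:sharp}, we show that the jackknife can be consistent when the conventional CRVE is not, and we give the counterexamples. Section~\ref{sec:concl} concludes, and the proofs are in two appendices.

\section{Two-Way Cluster-Jackknife CRVEs with Controls}
\label{sec:model}

There are $N$ observations, with $G$ clusters in one dimension, $H$ in the other, and $I$ non-empty intersections. Their sizes are $N_g$, $N_h$, and $N_{gh}$, and the largest is $\bar N$. The index $j$ denotes a cluster in any of the dimensions $J\in\{G,H,I\}$. We write $\sum_{j\in J}$ for a sum over one dimension and $\sum_j$ for a sum over all three. The diagonal matrix $E_j$ selects the observations in $j$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A^+$ is the Moore--Penrose inverse of $A$.

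The model is
\begin{equation}
y=Z\beta+W\gamma+u,\qquad Z=W\Gamma+X,\qquad \mu=\E(X),\qquad W^\top\mu=0.
\end{equation}
Here $Z$ has a fixed number $p$ of columns. The matrix $W$ is nonrandom, or conditioned upon, and need not have full rank. It contains the cluster dummies for neither, one, or both of the dimensions $G$ and $H$, along with $k=k_N$ other controls. If $W$ is absent, then $X=Z$ and we have the model of MNW's theorem.

Let $M$ project off the columns of $W$, so that the OLS estimator satisfies $\hat\beta-\beta=(X^\top MX)^{-1}X^\top Mu$. Let $\hat\beta^{(j)}$ be the OLS estimator without cluster $j$, with all coefficients re-estimated and redundant controls dropped. Omitting $j$ replaces $M$ by the projection on $\{x:W^\top x=0,\ E_jx=0\}$. This projection is $M-\Pi_j$, where
\[
\Pi_j=MM_{jj}^+M,\qquad M_{jj}=E_jME_j,
\]
because $\Pi_j$ projects on the range of $ME_j$. The normal equations then give
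\begin{equation}
\label{delone}
\hat\beta-\hat\beta^{(j)}=(X^\top MX-X^\top\Pi_jX)^{-1}X^\top\Pi_j\big(u-X(\hat\beta-\beta)\big).
\end{equation}
Under our assumptions, all these inverses exist with probability tending to one.

The jackknife and conventional one-way CRVEs are
\begin{align*}
\hat V_J^{\JK}&=\frac{J-1}{J}\sum_{j\in J}(\hat\beta^{(j)}-\hat\beta)(\hat\beta^{(j)}-\hat\beta)^\top,\\
\hat V_J&=\frac{J(N-1)}{(J-1)(N-p-\rank W)}(X^\top MX)^{-1}\Big(\sum_{j\in J}\hat s_j\hat s_j^\top\Big)(X^\top MX)^{-1},
\end{align*}
where $\hat s_j=Z^\top ME_j\hat u$ and $\hat u$ is the residual vector. In the notation of MNW,
\[
\hat V_3^{(2)}=\hat V_G^{\JK}+\hat V_H^{\JK},\qquad
\hat V_3^{(3)}=\hat V_3^{(2)}-\hat V_I^{\JK},\qquad
\hat V_{3,1}^{(3)}=\hat V_3^{(2)}-\hat V_I,
\]
and $\hat V_1^{(3)}=\hat V_G+\hat V_H-\hat V_I$. Setting the negative eigenvalues of the $p\times p$ matrix $\hat V_3^{(3)}$ to zero gives $\hat V_3^{(3+)}$.

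To define the targets, let
\[
Q=N^{-1}\E(X^\top MX),\qquad \Sigma=\Var(X^\top Mu),\qquad \Sigma_J=\sum_{j\in J}\Var(X^\top\Pi_ju).
\]
Put $V=N^{-2}Q^{-1}\Sigma Q^{-1}$, $V_J=N^{-2}Q^{-1}\Sigma_JQ^{-1}$, and $\lambda=\lambda_{\min}(\Sigma)$.

\section{Properties of the Jackknife CRVE}

\subsection{Consistency with Fixed Effects and Many Controls}
\label{sec:cons}

Dependence is described by a reflexive and symmetric relation $i\sim l$, read ``$i$ is linked to $l$,'' such that linked observations share a cluster. The investigator need not know the links. Let $D$ be the largest number of observations linked to any one observation. Limits are taken as $N\to\infty$, and $C$ denotes a generic constant.

\begin{assumption}\label{as:data}\leavevmode
\begin{itemize}
\item[(a)] The variables $\|X_i\|^2$ and $\|X_i\|^2u_i^2$ are uniformly integrable, and $\E(X_iu_i)=0$. If $W$ is present, the variables $\|X_i\|^2u_l^2$ are uniformly integrable and, given $X$, the $u_i$ have mean zero, have variance at most $C$, and are uncorrelated unless linked.
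\item[(b)] $D^2\sum_jN_j^2=o(\lambda^2)$.
\item[(c)] $\sum_jN_j\min\{D,N_j\}\le C\lambda$.
\item[(d)] The data $(X_i,u_i)$ for two sets of observations with no link between them are independent. Without fixed effects, this is required only when one set is a singleton or both are linked pairs.
\item[(e)] $\lambda_{\min}(Q)\ge1/C$.
\end{itemize}
\end{assumption}

The second assumption concerns the controls. Let $P_G$ and $P_H$ project on the two sets of cluster dummies. Let $K$ equal $0$, $P_G$, $P_H$, or $P_G+P_H$, according to which fixed effects are included. With two-way fixed effects, define
\[
\tau=\tr(P_GP_H)=\sum_{g,h}\frac{N_{gh}^2}{N_gN_h}\le\min\{G,H\},
\]
and otherwise set $\tau=0$. For a constant $\delta\in(0,1/2]$, let $\nu$ be the total number of eigenvalues in $(0,\delta)$ of $K$ and of all the $M_{jj}$. Thus $\nu$ counts directions that are nearly singular. The exact singularities caused by fixed effects are not counted.

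The \emph{design graph} has the $G+H$ clusters as vertices and the non-empty intersections as edges. A set of observations \emph{traces} the subgraph formed by their intersections and the endpoints of those edges. Consider the random walk on observations with transition matrix $(P_G+P_H)/2$. At each step it picks one of the two current clusters and moves to a random member of it. Let $\pi_m(i,l)$ be the probability that two independent $m$-step walks, started at $i$ and $l$, together trace a subgraph containing a cycle.

\begin{assumption}\label{as:design}
For some $\delta\in(0,1/2]$, the following hold.
\begin{itemize}
\item[(a)] $D^2\tau\le C\lambda$ and $D^2(k+\nu)=o(\lambda)$.
\item[(b)] Either $\mu=0$, or else no $M_{jj}$ has an eigenvalue in $(0,\delta)$ and $D\bar N(k+\nu)=o(\lambda)$.
\item[(c)] If there are fixed effects, then $\sum_{i\sim l}\pi_m(i,l)=o(\lambda)$ for each fixed $m$.
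\end{itemize}
\end{assumption}

Assumption~\ref{as:data}(c) implies that there are at most $C\lambda$ linked pairs. Assumption~\ref{as:design}(c) therefore holds if walks from a randomly chosen linked pair are unlikely to trace a cycle.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:data} and~\ref{as:design}, $V^{-1/2}(\hat\beta-\beta)\dto{\rm N}(0,\Id_p)$ and
\begin{equation}
\label{comp}
V^{-1}(\hat V_J^{\JK}-V_J)\Pto0,\qquad J\in\{G,H,I\}.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(i)] $V^{-1}\hat V_3^{(3)}\Pto\Id_p$ and $V^{-1}\hat V_3^{(3+)}\Pto\Id_p$.
\item[(ii)] For every $a\ne0$,
\[
\frac{\max\{a^\top\hat V_3^{(3)}a,\ a^\top\hat V_G^{\JK}a,\ a^\top\hat V_H^{\JK}a\}}{a^\top Va}
=\max\Big\{1,\frac{a^\top V_Ga}{a^\top Va},\frac{a^\top V_Ha}{a^\top Va}\Big\}+o_P(1).
\]
\item[(iii)] $V^{-1}\hat V_3^{(2)}\Pto\Id_p$ if and only if $V^{-1}V_I\to0$.
\item[(iv)] Without fixed effects, these conclusions remain true when any $\hat V_J^{\JK}$ is replaced by $\hat V_J$. In particular, $\hat V_{3,1}^{(3)}$ is then consistent.
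\end{itemize}
\end{theorem}

The proof is in Appendix~A. To recover MNW's Theorem~1, omit $W$ and link all observations that share a cluster. Assumption~\ref{as:design} then holds trivially. Since $D\le2\bar N$, their conditions, which are Assumption~3 of Yap (2025), imply Assumption~\ref{as:data}. Their normalizing matrix $(X^\top X)^{-1}\Sigma(X^\top X)^{-1}$ is asymptotically equivalent to $V$.

There are three gains even without controls. First, bounded fourth moments of the scores are replaced by uniformly integrable second moments, as in the one-way theory of Hansen and Lee (2019). Second, the links may be fewer than the clustering allows. Independent data in growing clusters violate MNW's condition $\sum_gN_g^2\le C\lambda$. Here they have $D=1$, and if $\lambda$ is of order $N$, Assumptions~\ref{as:data}(b) and~(c) reduce to $\bar N/N\to0$. Third, MNW's result for the largest standard error assumes that its conventional counterpart is consistent. Part~(ii) shows that the resulting test is always asymptotically valid under our assumptions, and it says exactly when the standard error is consistent.

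The idea of the proof is as follows. We approximate the score $X^\top Mu$ by a sum over short walks. Re-estimating the fixed effects without cluster $j$ removes precisely the walks that visit $j$. In the three-term jackknife, the product of the terms for two walks is therefore counted
\[
\#\{\text{common vertices}\}-\#\{\text{common edges}\}
\]
times. If the walks meet and do not form a cycle, their common part is a tree. The count is then one, just as it is in the true variance.

Several ingredients are borrowed. Counting vertices minus edges also underlies the Bethe approximation (Yedidia, Freeman, and Weiss, 2005). Jochmans and Weidner (2019) analyze fixed effects through the design graph. Our use of Stein's method follows Ross (2011) and Yap (2025). The comparison with a tree and the flow construction in Appendix~B are classical devices; see McKay (1981) and Lyons and Peres (2016).

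\subsection{Dense and Sparse Designs}
\label{sec:designs}

Let $s_G=\max_{g,h}N_{gh}/N_g$ and $s_H=\max_{g,h}N_{gh}/N_h$ be the largest shares of a cluster held by one intersection. Let $n_*=\max\{\min_gN_g,\min_hN_h\}$.

\begin{proposition}\label{prop:designs}
Suppose that there are two-way fixed effects and that Assumption~\ref{as:data} holds.
\begin{itemize}
\item[(i)] If $s_G+s_H\to0$, then Assumption~\ref{as:design}(c) holds, and $\nu\le C(k+\tau)$ for $\delta=1/4$ and large $N$.
\item[(ii)] If $N_{gh}=N_gN_h/N$ for all $g,h$ and $k=0$, then all of Assumption~\ref{as:design} holds for large $N$.
\item[(iii)] If $s_G+s_H\le1-c$ for a constant $c>0$, and $\sum_i\pi_m(i,i)=o(N)$ for each $m$, then $\nu\le Ck+o(N/n_*)$ for some $\delta$ that depends only on $c$.
\end{itemize}
\end{proposition}

Part~(ii) covers balanced panels of any shape, and also unequal clusters with proportional intersections, the pattern that MNW's main simulation design approximates. In these designs, fixed effects need nothing beyond Assumption~\ref{as:data}. In the rest of this subsection we take $\mu=0$; otherwise Assumption~\ref{as:design}(b) must also be checked.

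By part~(i), the jackknife is consistent in any unbalanced design with small intersection shares, provided that
\[
D^2(k+\tau)=o(\lambda).
\]
The $G+H$ fixed effects thus cost no more than $\tau$ ordinary regressors. No connectivity condition is needed, and no bound is placed on the leverage of the $k$ controls.

Part~(iii) covers sparse designs. If $D=O(n_*)$ and $ND=O(\lambda)$, it reduces Assumption~\ref{as:design}(a) to $D^2k=o(\lambda)$, since $\tau\le N/n_*$. For example, take one observation per worker--firm match. Suppose that every worker has at least two matches, every firm has at least three, cluster sizes are bounded, and the design graph has $o(N)$ cycles of each fixed length. Then $s_G+s_H\le5/6$, and $\pi_m(i,l)=0$ for all but $o(N)$ linked pairs. Assumption~\ref{as:design} holds whenever $k=o(N)$, although the number of fixed effects is proportional to $N$.

\subsection{Sharpness of the Conditions}
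\label{sec:sharp}

In the next theorem, $p=1$ and each non-empty intersection contains one observation.

\begin{theorem}\label{thm:sharp}
In parts (i) and (ii), let there be two-way fixed effects, let $k=0$, let every cluster in dimensions $G$ and $H$ have $d$ observations, and let all the $X_i$ and $u_i$ be independent ${\rm N}(0,1)$.
\begin{itemize}
\item[(i)] If $d\ge3$ and the length of the shortest cycle in the design graph diverges, then Assumptions~\ref{as:data} and~\ref{as:design} hold, and
\[
\hat V_3^{(3)}/V\Pto1,\qquad \hat V_1^{(3)}/V\Pto\frac{d+1}{d-1},\qquad \hat V_{3,1}^{(3)}/V\Pto\frac{d}{d-2}.
\]
Without the degrees-of-freedom factors, the second limit is $1-2/(d(d-1))$.
\item[(ii)] If $d\ge2$ and the sample consists of disjoint balanced $d\times d$ panels, then every assumption except~\ref{as:design}(c) holds, and $\hat V_3^{(3)}/V\Pto1-(d-1)^{-2}$.
\item[(iii)] For each $\kappa\in(0,1/2]$, there is a model that satisfies every assumption except that $D^2k/\lambda\to4\kappa/(1-\kappa)$, and in which $\hat V_3^{(3)}/V\Pto1/(1-\kappa)$.
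\end{itemize}
\end{theorem}

The graphs in part~(i) exist for every $d$ (Erd\H{o}s and Sachs, 1963). In MNW's framework, the jackknife and the conventional CRVE are asymptotically equivalent. Here they differ at first order, and only the jackknife is correct. The mixed estimator, which MNW suggest to save computing time in fixed-effects models, is three times too large when $d=3$.

Part~(ii) has the same cluster sizes and the same distribution of the data as part~(i). Conditions on those alone therefore cannot decide whether the jackknife is consistent. Part~(iii) shows that $D^2k=o(\lambda)$ cannot be replaced by $D^2k\le\epsilon\lambda$ for any $\epsilon>0$.

\section{Conclusions}
\label{sec:concl}

The three-term cluster jackknife remains consistent with two-way fixed effects and many controls, in both dense and sparse designs. In sparse designs, it is important to use the jackknife for the intersection term as well. Samples made up of small, tightly knit groups call for caution, because the estimator can then be too small even in the limit.

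Our results have limitations. When controls are present, we assume strict exogeneity. Assumption~\ref{as:data}(c) requires the variance to be as large as the links permit, and it excludes the non-Gaussian cases of Menzel (2021). Finally, we have shown that the cycle condition cannot be dropped, but not that it is necessary in every design.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:cons}}

We begin with some preliminary facts and three lemmas. Assumptions~\ref{as:data}(a) and~(d) give $\lambda\le CND$. Hence, by Assumptions~\ref{as:data}(b) and~\ref{as:design}(a),
\begin{equation}
\label{orders}
D\le2\bar N=o(N),\qquad \lambda=o(N^2),\qquad D(k+\nu)=o(N).
\end{equation}
In particular, $G$, $H$, and $I$ diverge. The eigenvalues $s$ of $K$ lie in $[0,2]$ and satisfy
\begin{equation}
\label{Kspec}
\sum_{s>0}(s-1)^2=\tr K^2-2\tr K+\rank K\le2\tau .
\end{equation}
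Let $M_0$ project on the null space of $K$. Then $M_0-M$ is a projection of rank at most $k$, so that
\begin{equation}
\label{Delta}
M=\Id-K-\Delta,\qquad \|\Delta\|_F^2\le k+2\tau.
\end{equation}
Also, $M\mu=\mu$ and $K\mu=\Delta\mu=0$.

Put $L=\Id-K/2$, $\bar E_j=\Id-E_j$, and $T_j^{(r)}=L^r-\bar E_j(L\bar E_j)^r$. Given $m$ and $c_0,\ldots,c_m\in[0,1]$, define
\[
B_*=\sum_{r=0}^mc_rL^r,\qquad T_j=\sum_{r=0}^mc_rT_j^{(r)}.
\]
A \emph{walk} is a sequence $\alpha=(i_0,\ldots,i_r)$, with $r\le m$, whose weight $w_\alpha=c_rL_{i_0i_1}\cdots L_{i_{r-1}i_r}$ is non-zero. Consecutive observations in a walk share a cluster. For a nonrandom unit vector $a$, which may depend on $N$, let $x_\alpha=a^\top X_{i_0}u_{i_r}$, where $X_i$ is written as a column. Then $\E x_\alpha=0$, and
\begin{equation}
\label{walks}
a^\top X^\top B_*u=S:=\sum_\alpha w_\alpha x_\alpha,\qquad
a^\top X^\top T_ju=S_j:=\sum_{\alpha\text{ visits }j}w_\alpha x_\alpha .
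\end{equation}
Write $\alpha\sim\alpha'$ if an endpoint of $\alpha$ is linked to an endpoint of $\alpha'$. The absolute row and column sums of $L$ are at most 2. The walks through any one observation therefore have total absolute weight at most a constant $C_m$. With Assumption~\ref{as:data}(c), this gives
\begin{equation}
\label{weights}
\sum_{\alpha\text{ visits }j}|w_\alpha|\le C_mN_j,\qquad
\max_\alpha\sum_{\alpha':\,\alpha'\sim\alpha}|w_{\alpha'}|\le C_mD,\qquad
\sum_{\alpha\sim\alpha'}|w_\alpha w_{\alpha'}|\le C_m\lambda .
\end{equation}
A walk visits at most $m+1$ clusters in each dimension. Hence
\begin{equation}
\label{L2}
\E S^2+\sum_j\E S_j^2\le C_m\lambda\max_\alpha\E x_\alpha^2,
\end{equation}
and this remains true if each $x_\alpha$ is replaced by a centered function of itself.

\begin{lemma}\label{lem:approx}
For each $\epsilon>0$, there exist $m$ and $c_0,\ldots,c_m$, not depending on $N$, such that for large $N$
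\[
\E\|X^\top(M-B_*)u\|^2+\sum_j\E\|X^\top(\Pi_j-T_j)u\|^2\le\epsilon\lambda,\qquad \E\|(M-B_*)X\|^2\le\epsilon N.
\]
Without fixed effects, we may take $m=0$ and $c_0=1$.
\end{lemma}

\begin{proof}
If $W$ is absent, then $M=B_*=\Id$ and $\Pi_j=T_j=E_j$. Suppose, then, that $W$ is present.

\emph{Step 1: Moment bounds.} The variance matrix of each column of $X$, and that of $u$ given $X$, have bounded entries and at most $D$ non-zero entries per row. Their norms are thus at most $CD$. For nonrandom $A$, it follows that
\begin{equation}
\label{frob}
\E\|A(X-\mu)\|^2\le CD\|A\|_F^2,\qquad \E\|u^\top AX\|^2\le CD^2\|A\|_F^2+CD\|A\mu\|^2 .
\end{equation}
Call a symmetric matrix $F$ \emph{$\ell$-regular} if $\|F\|\le\ell$ and $F=b_0\Id+b_1K+\check F$, where $|b_0|,|b_1|\le\ell$, $\check F\mu=0$, and $D^2\|\check F\|_F^2\le\ell^2\lambda$. By \eqref{Delta} and Assumption~\ref{as:design}(a), $M$ is $C$-regular. If $|f(s)|\le\ell$ and $|f(s)-f(1)|\le\ell|s-1|$ on $[0,2]$, then $f(K)$ is $C\ell$-regular. To see this, subtract the affine function that agrees with $f$ at 0 and 1, and use \eqref{Kspec}. In particular, $L^r$ is $C(r+1)$-regular.

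For a family $(A_j)$, define the seminorm $|A_j|_*=(\lambda^{-1}\sum_j\E\|u^\top A_jX\|^2)^{1/2}$. Let $F_1$ and $F_2$ be $\ell_1$- and $\ell_2$-regular, and let $\Lambda_j=E_j\Lambda_jE_j$ be nonrandom. We claim that
\begin{equation}
\label{sandwich}
\E\|u^\top F_1X\|^2\le C\ell_1^2\lambda,\qquad |F_1\Lambda_jF_2|_*\le C\ell_1\ell_2\max_j\|\Lambda_j\| .
\end{equation}
The first bound follows from \eqref{L2} for $\Id$ and $L$, and from \eqref{frob} for $\check F_1$. For the second, rescale so that $\ell_1=\ell_2=1$ and $\|\Lambda_j\|\le1$. Put
\[
n_j=N_j+D\|E_j\check F_1\|_F^2+D\|E_j\check F_2\|_F^2 .
\]
Since $K$ has bounded row sums, \eqref{frob} gives $\E\|E_jF_2X\|^2\le Cn_j$. Similarly, the conditional variance matrix of $E_jF_1u$ has trace at most $Cn_j$, and its norm is at most $CD$. Thus $\E\|u^\top F_1\Lambda_jF_2X\|^2\le Cn_j\min\{D,n_j\}$. Considering the cases $n_j\le2N_j$ and $n_j>2N_j$ shows that
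\[
n_j\min\{D,n_j\}\le4N_j\min\{D,N_j\}+2D(n_j-N_j).
\]
The sum of the right-hand side over $j$ is at most $C\lambda$, which proves \eqref{sandwich}.

\emph{Step 2: Ridge approximation.} For $t\in(0,1)$, define
\[
B=t(t\Id+K)^{-1},\qquad Y_j=(E_jBE_j)^+,\qquad R=B-M,
\]
so that $\|Y_j\|\le3/t$. Split $R=R_1+R_2$, where $R_1=f(K)$ with $f(s)=1\{s\ge\delta\}\,t/(t+s)$. Then $R_1$ is $Ct$-regular, $\|R_2\|\le1$, $\|R_2\|_F^2\le k+\nu$, and $R_1\mu=R_2\mu=0$. By \eqref{orders}, \eqref{frob}, and \eqref{sandwich},
\begin{equation}
\label{ridge1}
\E\|u^\top RX\|^2\le(Ct^2+o(1))\lambda,\qquad \E\|RX\|^2\le(Ct^2+o(1))N.
\end{equation}

Let $\Psi_j$ invert $M_{jj}$ on the eigenvectors with eigenvalues at least $\delta$ and vanish on the others, so that $\|\Psi_j\|\le1/\delta$. Let $O_j=(E_j-M_{jj}\Psi_j)M$. The matrices $\Pi_j-M\Psi_jM$ are projections with total rank at most $\nu$, and $\sum_j\|O_j\|_F^2\le\nu$. If $\mu\ne0$, all of these matrices vanish by Assumption~\ref{as:design}(b). Hence $|\Pi_j-M\Psi_jM|_*\to0$ by \eqref{frob}.

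From $M_{jj}=E_jBE_j-E_jRE_j$, we have
\[
E_jB=E_jB\Psi_jM+U_j,\qquad U_j=E_jR-E_jR\Psi_jM+O_j .
\]
Substitute this on both sides of $Y_j$, and use $\Psi_jM\Psi_j=\Psi_j$ and $\Psi_jO_j=0$. The result is
\begin{equation}
\label{identity}
BY_jB-M\Psi_jM=M\Psi_jR+R\Psi_jM-M\Psi_jR\Psi_jM+U_j^\top Y_jU_j .
\end{equation}
Expanding the right-hand side with $R=R_1+R_2$ gives a fixed number of terms of two kinds.

A term that contains neither $R_2$ nor $O_j$ has the form $F_1\Lambda_jF_2$ with $F_1,F_2\in\{M,R_1\}$. It contains either one factor $R_1$ and no $Y_j$, or two factors $R_1$ and one $Y_j$. By \eqref{sandwich}, its seminorm is at most $Ct$.

Any other term $A_j$ contains $O_j$, $E_jR_2$, or the transpose of one of them. Its remaining factors are bounded for fixed $t$, so $\sum_j\|A_j\|_F^2\le C_t(k+\nu)$. If $\mu\ne0$, then $A_j\mu=0$ unless $A_j=A_j'\Psi_jM$. In that case $A_j\mu=A_j'\Psi_jE_j\mu$, and $A_j'\Psi_j$ obeys the same Frobenius bound. The entries of $\mu$ are bounded, so $\sum_j\|A_j\mu\|^2\le C_t\bar N(k+\nu)$. By \eqref{frob} and Assumptions~\ref{as:design}(a) and~(b), $|A_j|_*\to0$. We conclude that
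\begin{equation}
\label{ridge2}
|\Pi_j-BY_jB|_*\le Ct+o(1).
\end{equation}
Without fixed effects, $B=\Id$ and $BY_jB=E_j$ for every $t$, and the proof is complete.

\emph{Step 3: Truncation.} Let $\rho=2/(2+t)$ and $c_r=(1-\rho)\rho^r$. Then $B=(1-\rho)(\Id-\rho L)^{-1}=\sum_{r\ge0}c_rL^r$. The partitioned inverse formula gives $B-BY_jB=(\bar E_jB^{-1}\bar E_j)^+$, and hence $BY_jB=\sum_{r\ge0}c_rT_j^{(r)}$. In $T_j^{(r)}$, write each $\bar E_j$ as $\Id-E_j$ and group the terms by the first and last positions of $E_j$:
\[
T_j^{(r)}=\sum_{q=0}^rL^qE_jL^{r-q}-\sum_{0\le q<q'\le r}L^q\big[E_jL(\bar E_jL)^{q'-q-1}E_j\big]L^{r-q'}.
\]
Since $\|L\|\le1$, \eqref{sandwich} gives $|T_j^{(r)}|_*\le C(r+1)^4$ and $\E\|u^\top L^rX\|^2\le C(r+1)^2\lambda$. Also, $\|B-B_*\|\le\rho^{m+1}$. Now choose $t$ small in \eqref{ridge1} and \eqref{ridge2}, and then choose $m$ so that $\sum_{r>m}c_r(r+1)^4$ is small.
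\end{proof}

\begin{lemma}\label{lem:scores}
We have $\|\Sigma\|+\sum_J\|\Sigma_J\|\le C\lambda$, $\Sigma^{-1/2}X^\top Mu\dto{\rm N}(0,\Id_p)$, and
\begin{align}
\label{lln}
\sum_{j\in J}(X^\top\Pi_ju)(X^\top\Pi_ju)^\top&=\Sigma_J+o_P(\lambda),\\
\label{euler}
\Sigma_G+\Sigma_H-\Sigma_I&=\Sigma+o(\lambda).
\end{align}
Only \eqref{euler} uses Assumption~\ref{as:design}(c).
\end{lemma}

\begin{proof}
The first bound follows from \eqref{L2} and Lemma~\ref{lem:approx} with $\epsilon=1$. Now fix a small $\epsilon$ and the corresponding $m$. Replace each $x_\alpha$ in \eqref{walks} by the centered version of $x_\alpha1\{|x_\alpha|\le b\}$. By uniform integrability and \eqref{L2}, we can fix $b$ so that the new sums satisfy
\begin{equation}
\label{close}
\E(a^\top X^\top Mu-S)^2+\sum_j\E(a^\top X^\top\Pi_ju-S_j)^2\le4\epsilon\lambda .
\end{equation}
In the next three paragraphs, constants may depend on $m$ and $b$.

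\emph{Concentration.} For any array $\omega$,
\begin{equation}
\label{quad}
\Var\Big(\sum_{\alpha,\alpha'}\omega_{\alpha\alpha'}w_\alpha w_{\alpha'}x_\alpha x_{\alpha'}\Big)\le CD^2\sum_{\alpha,\alpha'}\omega_{\alpha\alpha'}^2|w_\alpha w_{\alpha'}| .
\end{equation}
Indeed, the covariance of $x_{\alpha_1}x_{\alpha_2}$ and $x_{\alpha_3}x_{\alpha_4}$ is bounded. It is zero if one of the four walks is linked to none of the others, or if there is no link between the two pairs. Otherwise, one of $\alpha_3,\alpha_4$ is linked to $\alpha_1$ or $\alpha_2$, and the other is linked to one of the remaining three. By \eqref{weights}, such pairs $(\alpha_3,\alpha_4)$ have total absolute weight at most $CD^2$. Symmetry and the inequality $2|\omega\omega'|\le\omega^2+\omega'^2$ now give \eqref{quad}. Take $\omega_{\alpha\alpha'}\le m+1$ to be the number of clusters in dimension $J$ visited by both walks. Then
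\[
\Var\Big(\sum_{j\in J}S_j^2\Big)\le CD^2\sum_jN_j^2=o(\lambda^2).
\]

\emph{Normality.} Let $\sigma^2=\E S^2$, which is at least $\lambda/2$ by \eqref{close}. Put $\eta_\alpha=\sum_{\alpha':\,\alpha'\sim\alpha}w_{\alpha'}x_{\alpha'}$ and $\Omega=\sum_{\alpha\sim\alpha'}|w_\alpha w_{\alpha'}|$. Linked walks visit a common cluster, so \eqref{weights} gives both $\Omega\le C\lambda$ and $\Omega\le C\sum_jN_j^2$. The Wasserstein distance of $U=S/\sigma$ from ${\rm N}(0,1)$ is at most the supremum of $|\E(f'(U)-Uf(U))|$ over $f$ with $|f'|\le1$ and $|f''|\le2$ (Ross, 2011, Theorem~3.1). Because $x_\alpha$ is independent of $S-\eta_\alpha$,
\[
\E\,Uf(U)=\sigma^{-1}\sum_\alpha w_\alpha\E\,x_\alpha\big(f(U)-f(U-\eta_\alpha/\sigma)\big).
\]
A Taylor expansion, \eqref{weights}, and \eqref{quad} bound the distance by
\[
\sigma^{-2}\Var\Big(\sum_\alpha w_\alpha x_\alpha\eta_\alpha\Big)^{1/2}+\sigma^{-3}\sum_\alpha|w_\alpha|\,\E|x_\alpha|\eta_\alpha^2
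\le\frac{CD\Omega^{1/2}}{\lambda}+\frac{CD\Omega}{\lambda^{3/2}}
\le\frac{CD}{\lambda}\Big(\sum_jN_j^2\Big)^{1/2},
\]
which tends to zero.

\emph{Inclusion--exclusion.} Let $\chi_{\alpha\alpha'}$ be the number of vertices minus the number of edges common to the traces of $\alpha$ and $\alpha'$. Then
\[
\E\Big(\sum_{j\in G}S_j^2+\sum_{j\in H}S_j^2-\sum_{j\in I}S_j^2-S^2\Big)
=\sum_{\alpha\sim\alpha'}(\chi_{\alpha\alpha'}-1)w_\alpha w_{\alpha'}\E(x_\alpha x_{\alpha'}).
\]
The traces of linked walks are connected and share a vertex. If their union has no cycle, their intersection is a non-empty tree and $\chi_{\alpha\alpha'}=1$. This is always so when $m=0$. In general, $|\chi_{\alpha\alpha'}|\le C$. Reversing a walk preserves its weight and trace, so we may take the linked endpoints to be the starting points. Since $|L|\le\Id+(P_G+P_H)/2$ entrywise, the pairs of walks from $i$ and $l$ that trace a cycle have total absolute weight at most $C\pi_m(i,l)$. The last display is therefore $o(\lambda)$ by Assumption~\ref{as:design}(c).

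Finally, \eqref{close} and the Cauchy--Schwarz inequality give
\[
\E\big|S^2-(a^\top X^\top Mu)^2\big|+\sum_j\E\big|S_j^2-(a^\top X^\top\Pi_ju)^2\big|\le C\epsilon^{1/2}\lambda,
\]
where $C$ does not depend on $\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. This proves each claim for every sequence of unit vectors $a$. Polarization and the Cram\'er--Wold device complete the proof.
\end{proof}

\begin{lemma}\label{lem:hess}
We have $N^{-1}X^\top MX-Q\Pto0$ and $\sum_j\|X^\top\Pi_jX\|^2=o_P(N^2)$.
\end{lemma}

\begin{proof}
With $B_*$ as in Lemma~\ref{lem:approx}, $\E\|X^\top(M-B_*)X\|\le C\epsilon^{1/2}N$. The sum $X^\top B_*X=\sum_\alpha w_\alpha X_{i_0}X_{i_r}^\top$ has total absolute weight at most $C_mN$, and the products $X_{i_0}X_{i_r}^\top$ are uniformly integrable. After truncating them, each entry of the sum has variance $O(\lambda)=o(N^2)$ by \eqref{weights}. Thus $\E\|X^\top B_*X-\E X^\top B_*X\|=o(N)$, and the first claim follows on letting $\epsilon\to0$.

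Next,
\[
\|X^\top\Pi_jX\|\le\delta^{-1}\|E_jMX\|_F^2+\|(\Pi_j-M\Psi_jM)X\|_F^2 .
\]
Summed over $j$, the first terms are $O_P(N)$, and the second terms have expectation at most $CD\nu=o(N)$. It therefore suffices to show that $\max_j\|E_jMX\|_F^2=o_P(N)$. By Lemma~\ref{lem:approx}, we may replace $M$ by $B_*$. The squared row norms $z_i$ of $B_*X$ are uniformly integrable, because $B_*$ has bounded absolute row sums. For every $b$, the maximum is at most $b\bar N+\sum_iz_i1\{z_i>b\}$, and the claim follows from $\bar N=o(N)$.
\end{proof}

The two lemmas just proved give asymptotic normality and $\|\hat\beta-\beta\|^2=O_P(\lambda/N^2)$. They also show that $N^{-1}(X^\top MX-X^\top\Pi_jX)-Q\Pto0$ uniformly in $j$, and that $\sum_j\|X^\top\Pi_jX(\hat\beta-\beta)\|^2=o_P(\lambda)$. It follows from \eqref{delone} that
\begin{equation}
\label{linear}
N^2Q\hat V_J^{\JK}Q=\sum_{j\in J}(X^\top\Pi_ju)(X^\top\Pi_ju)^\top+o_P(\lambda).
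\end{equation}
Since $\|V^{-1}\|\le CN^2/\lambda$, \eqref{lln} now yields \eqref{comp}.

\subsubsection*{Proof of parts (i)--(iii)}

Equations \eqref{comp} and \eqref{euler} give $V^{-1}\hat V_3^{(3)}\Pto\Id_p$. Hence $\hat V_3^{(3)}$ is positive definite, and equal to $\hat V_3^{(3+)}$, with probability tending to one. Part~(ii) follows from part~(i) and \eqref{comp}, because the maximum is a Lipschitz function. Part~(iii) follows from $V^{-1}\hat V_3^{(2)}=\Id_p+V^{-1}V_I+o_P(1)$.

\subsubsection*{Proof of part (iv)}

We have $\hat s_j=X^\top ME_jM(u-X(\hat\beta-\beta))$. Also, $|ME_jM|_*\le C$ by \eqref{sandwich}, or by \eqref{L2} if $W$ is absent. Since $\Pi_j-ME_jM$ is positive semidefinite, Lemma~\ref{lem:hess} gives, with or without fixed effects,
\begin{equation}
\label{linear1}
\sum_{j\in J}\hat s_j\hat s_j^\top=\sum_{j\in J}(X^\top ME_jMu)(X^\top ME_jMu)^\top+o_P(\lambda).
\end{equation}
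Without fixed effects, $P=\Id-M$ has rank at most $k$. The matrices $A_j=ME_jM-E_j=-PE_jM-E_jP$ then satisfy $\sum_j\|A_j\|_F^2\le Ck$ and $\sum_j\|A_j\mu\|^2\le C\bar Nk$. By \eqref{frob} and Lemma~\ref{lem:approx}, $|ME_jM-\Pi_j|_*\to0$. The scalar factor in $\hat V_J$ tends to one by \eqref{orders}. Thus \eqref{comp} holds for $\hat V_J$, and parts (i)--(iii) follow as before. \qed

\section{Proofs of Proposition~\ref{prop:designs} and Theorem~\ref{thm:sharp}}

Let $\mathcal Z_j$ be the space of vectors supported on $j$, required to sum to zero if $j$ is in dimension $G$ or $H$. With two-way fixed effects, $\mathcal Z_j$ contains the range of $M_{jj}$. If a symmetric matrix $A$ satisfies $x^\top Ax\ge2\delta\|x\|^2$ on $\mathcal Z_j$, then
\begin{equation}
\label{count}
\#\{\text{eigenvalues of }M_{jj}\text{ in }(0,\delta)\}\le\delta^{-2}\|M_{jj}-A\|_F^2,
\end{equation}
because each of the corresponding orthonormal eigenvectors has $x^\top(A-M_{jj})x\ge\delta$.

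\subsubsection*{Proof of Proposition~\ref{prop:designs}(i) and (ii)}

Two linked observations trace a tree. Reveal the $2m$ steps of the two walks one at a time. A step can close a cycle only by choosing an edge that leads to one of at most $2m+3$ vertices already visited. Thus $\pi_m(i,l)\le2m(2m+3)(s_G+s_H)$, and Assumption~\ref{as:design}(c) holds.

By \eqref{Kspec}, $K$ has at most $8\tau$ eigenvalues in $(0,1/2)$. On $\mathcal Z_j$, the Cauchy--Schwarz inequality gives $x^\top Kx\le(s_G+s_H)\|x\|^2$. Apply \eqref{count} with $A=E_j(\Id-K)E_j$ and use \eqref{Delta} to obtain $\nu\le C(k+\tau)$.

In case (ii), $P_GP_H$ projects on the constant. Hence $\tau=1$, the eigenvalues of $K$ lie in $\{0,1,2\}$, and $M=\Id-K+P_GP_H$. Assumption~\ref{as:data} gives $s_G+s_H\le2\bar N/N\to0$. Therefore $x^\top Mx\ge\|x\|^2/2$ on $\mathcal Z_j$ for large $N$, and $\nu=0$. Finally, $D^4\le4D^2\sum_jN_j^2=o(\lambda^2)$. \qed

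\subsubsection*{Proof of Proposition~\ref{prop:designs}(iii)}

Without loss of generality, let $n_*=\min_hN_h$, so that $H\le N/n_*$. Unfold each component of the design graph into its universal covering tree, and give every copy of an edge a copy of its observations. Tildes denote operators on square-summable vectors indexed by these copies.

\emph{Eigenvalues of $K$.} Let $\sigma_q$ be the cosines of the principal angles between the ranges of $P_G$ and $P_H$. The eigenvalues of $K$ in $(0,1)$ are the numbers $1-\sigma_q$ with $0<\sigma_q<1$. Consider the Markov chain on clusters that crosses each edge with probability proportional to its size. The sum over $h$ of its $2m$-step return probabilities is $\tr(P_GP_H)^m=\sum_q\sigma_q^{2m}$.

Paths that trace a cycle contribute at most $4^m\sum_i\pi_{2m}(i,i)/n_*=o(N/n_*)$ to this sum. Every other closed path lifts to a closed path in the tree. There, the distance from the starting point changes by $\pm1$ at each step, with conditional mean alternately at least $1-2s_H$ and $1-2s_G$. By the Azuma--Hoeffding inequality, the return probability is at most $e^{-c^2m}$. Hence
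\begin{equation}
\label{trace}
\sum_q\sigma_q^{2m}\le\big(e^{-c^2m}+o(1)\big)N/n_* .
\end{equation}
Since $m$ is arbitrary, only $o(N/n_*)$ of the $\sigma_q$ exceed $e^{-c^2/4}$. This bounds the contribution of $K$ to $\nu$ for any $\delta\le1-e^{-c^2/4}$.

\emph{Comparison with the tree.} Let $A=\big((\Id-P_G)(\Id-P_H)(\Id-P_G)\big)^m$. The non-zero eigenvalues of $A-M_0$ are the $\sigma_q^{2m}$ with $0<\sigma_q<1$, so \eqref{trace} bounds $\|A-M_0\|_F^2$.

Expand $A$ as a signed sum of products $\Phi$ of $P_G$ and $P_H$. Each entry $\Phi_{il}$ is a sum of non-negative weights of walks from $i$ to $l$. Let $\Phi^c_{il}$ be the part due to walks that trace a cycle. By hypothesis, $\sum_{i,l}\Phi^c_{il}=o(N)$. If $\Phi^c\ne0$, then $P_H$ is a factor of $\Phi$. Since all the factors are doubly stochastic, $\Phi_{il}\le1/n_*$ in that case. Thus $\|\Phi^c\|_F^2=o(N/n_*)$.

Fix one copy of each $j$ in the tree, and let $\tilde A_{jj}$ be the corresponding block of $\tilde A$. For $i,l\in j$, a walk from $i$ to $l$ that traces no cycle lifts to a walk that starts and ends in this copy. Conversely, distinct walks in the tree from a given start project to distinct walks with the same weights. Hence $\Phi_{il}-\Phi^c_{il}\le\tilde\Phi_{il}\le\Phi_{il}$. Together with $\|M_0-M\|_F^2\le k$, this gives
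\begin{equation}
\label{cover}
\sum_j\|M_{jj}-\tilde A_{jj}\|_F^2\le Ck+C\big(e^{-c^2m}+o(1)\big)N/n_*,
\end{equation}
where $C$ does not depend on $m$.

\emph{A lower bound on the tree.} Extend $x\in\mathcal Z_j$ outward to a vector $f$ as follows. If the values on an edge $e$ sum to $z$, and $v$ is an endpoint of $e$ other than $j$ that has not yet been treated, assign $-z/(N_v-N_e)$ to every other observation of $v$. Then $f$ sums to zero at every vertex. The new values at $v$ have squared norm at most $N_e/(N_v-N_e)$ times that of the values on $e$. These ratios are alternately at most $s_G/(1-s_G)$ and $s_H/(1-s_H)$. Each bound is at most $1/c$, and their product is at most $1/(1+4c)$. Therefore $\|f\|^2\le\|x\|^2/(2\delta)$ for a small enough $\delta$ that depends only on $c$.

The operator $\tilde A$ is positive semidefinite, and $\tilde Af=f$. It follows that
\[
x^\top\tilde Ax\ge(x^\top f)^2/\|f\|^2=\|x\|^4/\|f\|^2\ge2\delta\|x\|^2 .
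\]
Combine \eqref{count} with \eqref{cover}, and let $N\to\infty$ and then $m\to\infty$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:sharp}}

In parts (i) and (ii), $D=1$, $\mu=0$, and $\E(X^\top Au)^2=\|A\|_F^2$. Hence $\lambda=NQ=\tr M$ and $\Sigma_J=\sum_{j\in J}\rank M_{jj}$.

\emph{Part (i).} The graph has $o(N)$ components, so $\tr M/N\to\theta=1-2/d$. For each $m$, $\pi_m(i,i)=0$ for large $N$. By Proposition~\ref{prop:designs}(iii), both assumptions hold, and the first limit follows.

On the regular tree, $\tilde A_{jj}$ is invariant to permutations and is the same for all $j$ in a given dimension. Among matrices of this kind, the closest to the $M_{jj}$ in total squared distance is their average over $j$ and over permutations. By \eqref{cover}, that total is $o(N)$. The average has diagonal entries $\tr M/N$, and for $J=G,H$ its rows sum to zero. Therefore $N^{-1}\sum_{j\in J}\|M_{jj}\|_F^2$ tends to $\theta^2d/(d-1)$ for $J=G,H$ and to $\theta^2$ for $J=I$.

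The sum $\sum_{j\in J}(X^\top ME_jMu)^2$ has mean $\sum_{j\in J}\|M_{jj}\|_F^2$. Its derivatives with respect to the entries of $MX$ and $Mu$ are fixed cubic polynomials in at most $2d$ normal variables with variances at most one. Its variance is thus $O(N)$ by the Gaussian Poincar\'e inequality. The scalar factor in $\hat V_J$ tends to $1/\theta$. By \eqref{linear1}, $\hat V_J/V$ converges in probability to $d/(d-1)$ for $J=G,H$ and to 1 for $J=I$. This gives both limits for $\hat V_1^{(3)}$. All but $o(N)$ diagonal entries of $M$ are positive, so $V_I/V\to1/\theta$. The last limit follows from $\hat V_{3,1}^{(3)}=\hat V_3^{(3)}+\hat V_I^{\JK}-\hat V_I$.

\emph{Part (ii).} In each panel, $M$ is the Kronecker product of two $d\times d$ centering matrices and has trace $(d-1)^2$. The non-zero eigenvalues of $M_{jj}$ equal $1-1/d$ or $(1-1/d)^2$, and those of $K$ equal 1 or 2. Hence $\nu=0$ for $\delta=1/4$, and every assumption except~\ref{as:design}(c) holds. The rank of $M_{jj}$ is $d-1$ for each of the $2d$ clusters and 1 for each of the $d^2$ intersections. Since \eqref{comp} does not use Assumption~\ref{as:design}(c), the limit is $(2d(d-1)-d^2)/(d-1)^2=1-(d-1)^{-2}$.

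\emph{Part (iii).} Take a balanced $G\times G$ panel without fixed effects. Let $X_{gh}=\xi_g$ and $u_{gh}=\varepsilon_g$, where the $\xi_g$ and $\varepsilon_g$ are independent ${\rm N}(0,1)$. Let $W$ contain one dummy for each of $k=\lfloor\kappa G\rfloor$ disjoint pairs of clusters in the first dimension. Link all observations that share a cluster. Then $D=2G-1$, $\lambda=G^2(G-k)$, $Q=1-k/G$, and $\nu=0$ for $\delta=1/2$, so the assumptions hold as stated.

Each $X^\top\Pi_gu$ is $G$ times a product of two independent standard normals, and these products are independent except within pairs. Thus $\sum_g(X^\top\Pi_gu)^2=G^3(1+o_P(1))$. For each $h$, $X^\top\Pi_hu=X^\top Mu/G$, and for each intersection $j$, $\E(X^\top\Pi_ju)^2\le C$. The sums of squares for dimensions $H$ and $I$ are therefore $O_P(G^2)$. In the same way, $\sum_j(X^\top\Pi_jX)^2=O_P(G^3)=o_P(N^2)$ and $X^\top MX/N-Q\Pto0$. These are the facts used to derive \eqref{linear}, which now gives $\hat V_3^{(3)}/V=G^3/\lambda+o_P(1)\Pto1/(1-\kappa)$. \qed

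\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cameron, A.~C., J.~B. Gelbach, and D.~L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.

Cattaneo, M.~D., M.~Jansson, and W.~K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

Chen, Y. (2026). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.

Chiang, H.~D., B.~E. Hansen, and Y.~Sasaki (2024). Standard errors for two-way clustering with serially correlated time effects. arXiv:2201.11304.

Davezies, L., X.~D'Haultf{\oe}uille, and Y.~Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

Erd\H{o}s, P. and H.~Sachs (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12, 251--257.

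Hansen, B.~E. and S.~Lee (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

Jing, B. and A.~Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. and M.~Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

Lyons, R. and Y.~Peres (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

MacKinnon, J.~G., M.~\O. Nielsen, and M.~D. Webb (2024). Jackknife inference with two-way clustering. arXiv:2406.08880, revised version.

McKay, B.~D. (1981). The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra and its Applications} 40, 203--216.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Ross, N. (2011). Fundamentals of Stein's method. \emph{Probability Surveys} 8, 210--293.

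Thompson, S.~B. (2011). Simple formulas for standard errors that cluster by both firm and time. \emph{Journal of Financial Economics} 99, 1--10.

Verdier, V. (2020). Estimation and inference for linear models with two-way fixed effects and sparsely matched data. \emph{Review of Economics and Statistics} 102, 1--16.

Yap, L. (2025). Asymptotic theory for two-way clustering. \emph{Journal of Econometrics}; arXiv:2301.03805.

Yedidia, J.~S., W.~T. Freeman, and Y.~Weiss (2005). Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Transactions on Information Theory} 51, 2282--2312.

\endgroup

\end{document}
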